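# The Sample Cost of Fixed Cumulant Caches in Linear Latent Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant-based causal discovery can reduce the data to a cache of statistics chosen in advance. For $r$ latent variables with two indicators each, the Triplet Difference method stores $O(r^2)$ pairwise cumulants. We determine what such a reduction costs in samples. We first construct two sparse models with bounded coefficients that differ in the direction of one edge, of weight of order $r^{-2}$. Polynomially many raw samples distinguish them, but every estimator based on pairwise sample cumulants of a fixed order needs $2^{r/2}/r^{O(1)}$ samples. We then allow the covariance together with any $s$ preselected polynomial moments of fixed degree. Suppose that the clusters are known, the loadings equal one, the noise is skewed, and the local parameters have magnitudes between $1/w$ and $w$, where $w\ge r^4$. For $10^4r\le s\le r^3$ and large $r$, the optimal sample size for recovering the latent graph is $w^{\Theta(r/s^{1/3})}$. Polynomial sample complexity therefore requires a fixed cache of cubic size.

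## 1 Introduction

Non-Gaussian noise allows the causal graph among latent variables to be recovered from their indicators (Cai et al., 2019; Xie et al., 2020). The Triplet Difference method TCD (Anonymous, 2027) replaces the usual independence tests by relations among cumulants of two variables at a time. From $N$ observations of $p$ variables, it computes $O(p^2)$ cumulants in time $O(Np^2)$ and then works from this cache. Its ordering theorem concerns population cumulants and unconfounded pairs of latent variables.

A natural goal is to extend this method to all latent graphs, with a polynomial sample guarantee, while keeping the quadratic cache. We show that this is impossible, whatever criterion is applied to the cache and whichever polynomial moments of fixed degree it contains.

The obstacle is that a path of length $\ell$ can amplify its noise exponentially in $\ell$. To orient an edge below several such paths, the cache must contain a combination of statistics in which the amplified noise cancels. A graph has room for about $r/\ell$ paths, and a cache needs about $(r/\ell)^3$ entries to anticipate the ways in which they can feed the edge.

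Our contributions are as follows.

1. For two explicit models, we prove an exponential lower bound for all estimators based on pairwise sample cumulants of a fixed order (Theorem 4.3).
2. We prove a lower bound for every cache of $s$ polynomial moments of fixed degree, including randomized caches stored exactly (Theorem 4.4).
3. For a known measurement model with skewed noise, we give a cache that matches this bound up to a constant factor in the exponent (Theorems 5.1 and 6.1).

The hard models have one polynomially weak edge and ill-conditioned covariance matrices. The lower bounds require the cache to be chosen before the data are seen, and Proposition 5.2 shows that this condition is essential. The estimator in the upper bound is not claimed to be computationally efficient. To our knowledge, no superpolynomial sample lower bound was previously known for such caches. Appendix A contains the proofs and Appendix B discusses earlier work.

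## 2 Preliminary

### 2.1 Linear Non-Gaussian Latent Causal Model

Let $L\in\mathbb R^r$ be latent and let $X=(X',X'')\in\mathbb R^{2r}$ be observed, with

$$L=AL+E,\qquad X'=L+E',\qquad X''=L+E''. \tag{1}$$

The support of $A$ is a directed acyclic graph (DAG). The $3r$ noise terms are independent and centered.

**Definition 2.1.** The class $\mathcal M(r,w)$ consists of the models (1) in which every nonzero $|A_{ij}|$ lies in $[1/w,w]$ and every noise term $e$ satisfies

$$\|e\|_{L^2}\ge 1/w,\qquad \|e\|_{L^6}\le w,\qquad |\mathbb Ee^3|/\|e\|_{L^2}^3\ge 1/w.$$

These models satisfy the purity and two-pure-child assumptions of TCD. The clusters and loadings are known, which only strengthens a lower bound.

### 2.2 Caches

**Definition 2.2.** A *cache of degree $n$ and size $s$* is a list of $s$ polynomials in $X$ of degree at most $n$. The list may be random, but it is independent of the data. An estimator receives the list and the exact sample means, over $N$ independent observations, of these polynomials and of all monomials of degree at most two. We write $\mathcal F$ for the span of all these functions.

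The *pairwise cache of order $n$* lists all monomials of degree at most $n$ that involve the indicators of at most two latent variables.

**Remark 2.3.** The pairwise cache determines every sample Triplet Difference of order at most $n$. It also determines the covariance matrix used in TCD's rank tests. More generally, any $s$ entries of the sample cumulant tensors of order at most $n$ are determined by a cache of size $2^ns$.

Throughout, $n\ge3$ is fixed. Positive constants $c,C$ depend only on $n$ and may change from line to line.

## 3 Motivation: An Edge Below Four Long Paths

Let $Z,Z'$ be independent standard Gaussians. The variable $\xi=Z+Z'^2-1$ has variance $3$ and third moment $8$. For independent copies $\xi_U,\xi_V$ and $0<\beta\le1/8$, define two versions of a pair $R=(R_U,R_V)$:

$$R^+=\big(\xi_U,\ \beta\xi_U+\sqrt{1-\beta^2}\,\xi_V\big),\qquad R^-=\big(\beta\xi_V+\sqrt{1-\beta^2}\,\xi_U,\ \xi_V\big).$$

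They have the same covariance and opposite causal directions. The moment $\mathbb E R_U^2R_V$ equals $8\beta$ for $R^+$ and $8\beta^2$ for $R^-$.

Let $O_1,\dots,O_4$ be the endpoints of four independent latent paths, and put

$$U=\sum_{i=1}^4O_i+R_U,\qquad V=\sum_{i=1}^4 i\,O_i+R_V. \tag{2}$$

The pairwise cumulant $\mathrm{cum}(X'_U,X'_U,X'_V)$ differs between the two models by $8\beta(1-\beta)$. Pairwise cumulants thus distinguish them in the population.

When the $O_i$ have large variances, this cumulant has a large sampling error. That observation does not yet give a lower bound, because statistics computed from the same sample have correlated errors. For example, the cubic

$$\Big(X'_U-\sum_iX'_{O_i}\Big)^2\Big(X''_V-\sum_i iX''_{O_i}\Big) \tag{3}$$

has mean $8\beta$ or $8\beta^2$ and bounded variance, however large the $O_i$ are. It orients the edge from $O(\beta^{-2})$ samples. We must show that a small cache cannot reproduce this cancellation, even through a nonlinear estimator.

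## 4 Hidden Edges: Lower Bounds for Fixed Caches

**Definition 4.1 (Hard family).** Take integers $k,\ell\ge1$ with $4k\ell+2\le r$, a gain $h\ge1$, and $0<\beta\le1/8$. For each $(i,a)\in\{1,2,3,4\}\times\mathbb Z_k$, create a directed path on $\ell$ latent variables with all weights equal to $h$. Put

$$\Lambda=h^{\ell-1},\qquad \mathcal A=\{\alpha\in\mathbb Z_k^4:\alpha_1+\alpha_2+\alpha_3+\alpha_4=0\}.$$

For $\alpha\in\mathcal A$, the model $P_\alpha^\pm$ has two further latent variables given by (2), where $O_i$ is the endpoint of path $(i,\alpha_i)$ and $R=R^\pm$. Any remaining latent variables are isolated. All other noise terms are independent copies of $\xi$.

These are models of the form (1), because

$$V=\beta U+\sum_i(i-\beta)O_i+\sqrt{1-\beta^2}\,\xi_V\quad\text{under }P_\alpha^+,$$

$$U=\beta V+\sum_i(1-i\beta)O_i+\sqrt{1-\beta^2}\,\xi_U\quad\text{under }P_\alpha^-.$$

The two latent DAGs have maximum degree five and differ only in the direction of the edge between $U$ and $V$. For $h=2$, all other weights lie in $[1/2,4]$.

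There are $k^3$ choices of $\alpha$, and one statistic of the form (3) handles each choice. The next lemma says that this allocation is optimal up to a constant factor.

**Lemma 4.2.** *There is a constant $C_0=C_0(n)$ with the following property. Call $\alpha$ hidden from a cache if*

$$|\mathbb E_\alpha^+f-\mathbb E_\alpha^-f|\le \frac{r^{C_0}\beta}{\Lambda}\,\mathrm{sd}_\alpha^+(f)\qquad\text{for every }f\in\mathcal F. \tag{4}$$

*Every $\alpha$ is hidden from the pairwise cache of order $n$. For any cache of degree $n$ and size $s$, all but at most $Cs$ elements of $\mathcal A$ are hidden.*

For small $\beta$, we turn (4) into a total variation bound for the joint law of the whole cache. This gives the two lower bounds.

**Theorem 4.3 (Pairwise cumulants).** *Let $r\ge6$, $k=1$, $\ell=\lfloor(r-2)/4\rfloor$, $h\ge1$ and $0<\beta\le c/r^2$. If an estimator using the pairwise cache of order $n$ orients the edge between $U$ and $V$ correctly with probability at least $2/3$ in both models, then*

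$$N\ge r^{-C}\beta^{-2}h^{2\ell-2}. \tag{5}$$

For $h=2$ and $\beta=c/r^2$, the pairwise cache needs at least $2^{r/2}/r^{C}$ samples, whereas (3) needs $O(r^4)$. Standardizing the variables does not help, since it leaves the span of the pairwise cache unchanged.

**Theorem 4.4 (Arbitrary caches).** *Let $s\ge1$ and $k=\lceil Cs^{1/3}\rceil$, and suppose that $\ell=\lfloor(r-2)/(4k)\rfloor\ge1$. Let $h\ge1$ and $0<\beta\le c/(r^2+s)$. If an estimator using a cache of degree $n$ and size $s$ orients the edge correctly with probability at least $2/3$ under every $P_\alpha^\pm$, then (5) holds. This remains true if the estimator is told $\alpha$ after the cache has been chosen.*

In particular, every such cache of size $O(r^2)$ needs $\exp(\Omega(r^{1/3}))$ samples on models whose weights are at most $4$. Neither proof relies on measurement noise, so both theorems also hold when $L$ itself is observed.

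## 5 A Matching Method for Latent Causal Structure Learning

### 5.1 A Random Cubic Cache

Let $\sigma_i$ and $\kappa_i$ be the standard deviation and skewness of $E_i$, and put $M=(I-A)^{-1}\mathrm{diag}(\sigma)$. Acyclicity gives $\det M=\prod_i\sigma_i$. As a result, at most $k$ directions can be amplified by more than $w^{4r/k}$. A random subspace of dimension $O(k)$ is large enough to cancel them.

**Algorithm 1 (Recovery from a random cubic cache).** The inputs are an integer $k$ and a tolerance $\varepsilon$.

1. Draw independent $g_1,\dots,g_{7k}\sim\mathcal N(0,I_r)$, and let $\mathcal G$ be their span.
2. Cache the $(7k)^3$ products $(g_a^\top X')(g_b^\top X')(g_c^\top X'')$. Let $\hat\Sigma(u,v)$ be the sample mean of $(u^\top X')(v^\top X'')$. For $u,v,z\in\mathcal G$, let $\hat T(u,v,z)$ be the sample mean of $(u^\top X')(v^\top X')(z^\top X'')$.
3. For a candidate in $\mathcal M(r,w)$ with parameters $\tilde M,\tilde\kappa$, write $\tilde u=\tilde M^\top u$. Say that it *fits* if, for all nonzero arguments,

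$$|\hat\Sigma(u,v)-\tilde u^\top\tilde v|<\varepsilon|\tilde u||\tilde v|\qquad(u,v\in\mathbb R^r), \tag{6}$$

$$\Big|\hat T(u,v,z)-\sum_i\tilde\kappa_i\tilde u_i\tilde v_i\tilde z_i\Big|<\varepsilon|\tilde u||\tilde v||\tilde z|\qquad(u,v,z\in\mathcal G). \tag{7}$$

4. Return the DAG of a fitting candidate, if one exists.

**Theorem 5.1.** *There are absolute constants $C,C'$ such that the following holds. Let $w\ge r$, $2r^{1/3}\le k\le r$ and $\varepsilon=w^{-C'r/k}$. For every model in $\mathcal M(r,w)$, Algorithm 1 returns its DAG with probability at least $2/3$ whenever $N\ge w^{Cr/k}$.*

No faithfulness assumption or bound on the condition number is needed.

### 5.2 Choosing the Cache After a Pilot Sample

The standard device of whitening and then taking a random slice of the third-moment tensor (see Anandkumar et al., 2014) avoids the lower bounds.

**Proposition 5.2.** *Let $w\ge r\ge2$, and allow the cache to depend on the second moments of an independent pilot sample. Then a cache of degree three and size $r^2$ recovers the DAG of every model in $\mathcal M(r,w)$, with probability at least $2/3$, from $w^{O(1)}$ samples in total.*

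## 6 Complexity Analysis

Let $N_n^*(r,s,w)$ be the least $N$ for which some cache of degree $n$ and size $s$, together with some estimator, recovers the DAG with probability at least $2/3$ in every model of $\mathcal M(r,w)$.

**Theorem 6.1.** *Fix $n\ge3$. For all sufficiently large $r$, all $w\ge r^4$ and all $10^4r\le s\le r^3$,*

$$w^{\,c\,r/s^{1/3}}\le N_n^*(r,s,w)\le w^{\,C\,r/s^{1/3}}.$$

When $w$ is polynomial in $r$, the sample size is therefore polynomial exactly when $s=\Omega(r^3)$. This is a constant fraction of the full third-order tensor. Raising the degree to another fixed value can change only the constant in the exponent.

*Table 1: Sample sizes on $\mathcal M(r,w)$ for $w\ge r^4$ and fixed $n$.*

| Cache | Size | Samples |
|---|---|---|
| Pairwise cumulants, as in TCD | $\Theta(r^2)$ | at least $w^{r/2-C}$ |
| Best fixed cache | $r^2$ | $w^{\Theta(r^{1/3})}$ |
| Best fixed cache | $r^3$ | $w^{\Theta(1)}$ |
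| Chosen after a pilot sample | $r^2$ | $w^{O(1)}$ |

## 7 Conclusion

No criterion applied to TCD's cache can recover all latent DAGs from polynomially many samples, even when all local parameters are polynomially bounded. Among fixed caches of bounded degree, only cubic size removes the obstacle. A quadratic cache suffices if it is chosen after estimating the covariance. We have not determined the constant in the exponent, or whether the upper bound extends to unknown clusters and loadings.

## A Proofs of Theorems

### A.1 Notation and Two Auxiliary Lemmas

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the operator norm, and $[g]$ for the largest absolute coefficient of a polynomial $g$.

We use three standard facts about a standard Gaussian vector $Z$ (Nourdin and Peccati, 2012). Here $P$ is a vector-valued polynomial in $Z$ of degree at most $q$.

- **(G1)** $\mathbb E|P-\mathbb EP|^2\le\mathbb E|\nabla P|^2\le q\,\mathbb E|P-\mathbb EP|^2$, by the Hermite expansion.
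- **(G2)** $\|P\|_{L^4}\le C_q\|P\|_{L^1}$, by hypercontractivity. The constant is independent of all dimensions.
- **(G3)** Suppose that a function $F$ and a vector field $v$ are smooth, and that they and their first derivatives grow at most polynomially. Then $\mathbb E[\nabla F\cdot v]=\mathbb E[F\,(Z\cdot v-\operatorname{div}v)]$ and $\mathbb E(Z\cdot v-\operatorname{div}v)^2\le\mathbb E|v|^2+\mathbb E|\nabla v|^2$.

**Lemma A.1.** *Let $P$ be a polynomial of degree at most $n$ in at most $3r$ variables, divided into blocks. Choose the blocks independently. Each is drawn uniformly from its cube $[-1,1]^m$ with probability at least $1/2$, and is otherwise set to a fixed point of that cube. Then $|P|\ge r^{-C}[P]$ with probability at least $c$.*

*Proof.* Write $P=\sum_\mu c_\mu z^\mu$ and put $H=2(3r+1)^n$. Choose $\mu$ to maximize $|c_\mu|H^{\deg z^\mu}$. Then $|c_\mu|\ge H^{-n}[P]$, and every coefficient of higher degree is at most $|c_\mu|/H$ in absolute value.

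Fix the variables absent from $z^\mu$ anywhere in $[-1,1]$. There are at most $H/2$ monomials, so the coefficient of $z^\mu$ in the restricted polynomial has absolute value at least $|c_\mu|/2$.

With probability at least $2^{-n}$, all blocks meeting $z^\mu$ are drawn uniformly. Condition on this event and on the other variables. What remains is a polynomial of degree at most $n$ in at most $n$ independent uniform variables. Its coefficient, $L^2$ and $L^4$ norms are equivalent, with constants depending only on $n$. The Paley–Zygmund inequality finishes the proof. ∎

**Lemma A.2.** *Let $\phi,\psi:\mathbb R^m\to\mathbb R^d$ be polynomial maps of degree at most $q$, with $\mathrm{Cov}\,\phi(Z)=I_d$. Put*

$$\rho=\|\psi(Z)-\phi(Z)\|_{L^2}+\sqrt N\,|\mathbb E\psi(Z)-\mathbb E\phi(Z)|.$$

*For independent standard Gaussian vectors $Z_1,\dots,Z_N$, the laws of $\sum_i\phi(Z_i)$ and $\sum_i\psi(Z_i)$ are within total variation distance $C_q(d^2/N+\sqrt d\,\rho)$.*

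*Proof.* We may assume that $d^2\le N$ and $\rho\le1$. Constants in this proof depend only on $q$.

Let $S_0,S_1$ be the two sums divided by $\sqrt N$. Put $Y=S_1-S_0$ and $S_t=S_0+tY$, so that $\|Y\|_{L^2}\le\rho$. Let $J_t$ be the $d\times Nm$ Jacobian of $S_t$, and put $\Gamma=J_0J_0^\top$. This matrix is an average of $N$ independent copies of $\nabla\phi\nabla\phi^\top$. By (G1) and (G2),

$$\mathbb E\Gamma\succeq I,\qquad \mathbb E|\Gamma-\mathbb E\Gamma|^2\le Cd^2/N.$$

Hence the nonnegative polynomial $\Xi=|\Gamma-\mathbb E\Gamma|^2+|\nabla Y|^2$ satisfies $\mathbb E\Xi\le C(d^2/N+\rho^2)$.

Let $\chi\in[0,1]$ be a fixed smooth function of $\Xi$ that equals $1$ for $\Xi\le1/32$ and $0$ for $\Xi\ge1/16$. Then $\mathbb E(1-\chi)\le32\,\mathbb E\Xi$. On the support of $\chi$ and for $t\in[0,1]$, the least singular value of $J_t$ is at least $\sqrt{3/4}-1/4>1/2$. There the right inverse $J_t^+=J_t^\top(J_tJ_t^\top)^{-1}$ satisfies $\|J_t^+\|\le2$. The identity

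$$\partial J^+=-J^+(\partial J)J^++(I-J^+J)(\partial J)^\top(JJ^\top)^{-1}$$

also gives $\|\partial J_t^+\|\le8\|\partial J_t\|$ for each partial derivative.

Define $v=\chi J_t^+Y$, extended by zero. Then $J_tv=\chi Y$, and

$$|v|\le2|Y|,\qquad |\nabla v|\le C\big(|\nabla\Xi||Y|+|\nabla^2S_t||Y|+|\nabla Y|\big).$$

By (G1) and (G2), the $L^4$ norms of $\nabla\Xi$, $\nabla^2S_t$, $Y$ and $\nabla Y$ are at most $C$, $C\sqrt d$, $C\rho$ and $C\rho$, respectively. Thus $\mathbb E|v|^2+\mathbb E|\nabla v|^2\le Cd\rho^2$.

For a smooth compactly supported $\varphi$ with $|\varphi|\le1$, (G3) now gives

$$\Big|\frac{d}{dt}\mathbb E[\chi\varphi(S_t)]\Big|=\big|\mathbb E[\nabla(\varphi\circ S_t)\cdot v]\big|\le C\sqrt d\,\rho.$$

Integrate over $t$, remove $\chi$ at a cost of $2\mathbb E(1-\chi)$, and take the supremum over $\varphi$. ∎

### A.2 Proof of Lemma 4.2

Let $y\in\mathbb R^{3r}$ list $R_U$, $R_V$ and the other $3r-2$ noise terms. Then $X=F_\alpha y$ for a linear map $F_\alpha$ that does not depend on the sign. Write $y^\pm$ for the two random versions of $y$. For $f\in\mathcal F$, put $g=f\circ F_\alpha$. Let $\partial_U,\partial_V$ denote derivatives in $R_U,R_V$.

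**Step 1: the standard deviation controls the coefficients.** The variable $g(y^+)$ is a polynomial of degree at most $2n$ in independent Gaussians. Differentiating in the linear Gaussian term of an ordinary noise variable gives the corresponding partial derivative of $g$. For $\xi_U$ and $\xi_V$, it gives $(\partial_U+\beta\partial_V)g$ and $\sqrt{1-\beta^2}\,\partial_Vg$. Repeated use of (G1), followed by (G2), yields

$$\|\partial^\mu g(y^+)\|_{L^4}\le C\,\mathrm{sd}_\alpha^+(f)\qquad(\mu\ne0). \tag{8}$$

Take expectations in Taylor's formula $\partial^\mu g(0)=\sum_\nu\partial^{\mu+\nu}g(y^+)(-y^+)^\nu/\nu!$. This gives

$$[g-g(0)]\le r^C\,\mathrm{sd}_\alpha^+(f). \tag{9}$$

**Step 2: derivatives along the paths.** Consider the direction in $\mathbb R^{2r}$ with entry $h^{t-\ell}$ on both indicators of the $t$-th variable of path $(i,a)$, for $t=1,\dots,\ell$, and zero elsewhere. Let $D_{i,a}$ be the derivative in this direction. It does not depend on $\alpha$.

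Let $\partial_{i,a}$ be the derivative in the coordinate of $y$ that holds the root noise of this path. The chain rule gives

$$(D_{i,a}f)\circ F_\alpha=\Big(\Lambda^{-1}\partial_{i,a}-\mathbf 1_{\{a=\alpha_i\}}(\partial_U+i\,\partial_V)\Big)g, \tag{10}$$

where $i\in\{1,2,3,4\}$ is the path index.

For $\gamma\in\mathcal A$ and $j\in\{1,2,3,4\}$, define the third-order operator $D_\gamma^j=\prod_{i\ne j}D_{i,\gamma_i}$. Distinct elements of $\mathcal A$ differ in at least two positions. If $\gamma\ne\alpha$, at least one factor of $D_\gamma^j$ therefore has $\gamma_i\neq\alpha_i$. Applying (10) three times gives

$$[(D_\gamma^jf)\circ F_\alpha]\le C[g]/\Lambda\qquad(\gamma\ne\alpha), \tag{11}$$

$$\Big[(D_\alpha^jf)\circ F_\alpha+\prod_{i\ne j}(\partial_U+i\,\partial_V)g\Big]\le C[g]/\Lambda. \tag{12}$$

Call $\alpha$ *exposed* if there are $f_\alpha\in\mathcal F$ and $j_\alpha$ such that

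$$[f_\alpha\circ F_\alpha]\le1,\qquad [(D_\alpha^{j_\alpha}f_\alpha)\circ F_\alpha]\ge r^{C_1}/\Lambda.$$

The constant $C_1$ is chosen in Step 4.

**Step 3: an unexposed $\alpha$ is hidden.** Subtract a constant from $f$ so that $g(0)=0$. The four binary cubics $\prod_{i\ne j}(a+ib)$ form a basis of the binary cubics, by Lagrange interpolation. If $\alpha$ is unexposed, (12) therefore gives

$$[\partial_U^a\partial_V^bg]\le r^C[g]/\Lambda\qquad(a+b=3).$$

The same bound holds for the coefficient of every monomial of $g$ with degree at least three in $(R_U,R_V)$.

The expectation of such a monomial changes by at most $C\beta$ between the two signs. Every other monomial has the same expectation under both signs, because $R^+$ and $R^-$ share their first two moments and are independent of the other coordinates. Summing over monomials and using (9) proves (4).

The three directions in $D_\alpha^j$ involve disjoint sets of latent variables. This operator thus annihilates the pairwise cache, for which no $\alpha$ is exposed.

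**Step 4: at most $Cs$ elements are exposed.** We construct one point $x$ at which many of the polynomials $f_\alpha$ can be compared.

Draw independent uniform templates $\zeta_1,\dots,\zeta_4\in[-1,1]^\ell$, and mark each path independently with probability $1/2$. Define a point $y\in[-1,1]^{3r}$ as follows. The latent noise vector of a marked path $(i,a)$ equals $\zeta_i$. All remaining coordinates are independent and uniform.

Call $\alpha$ marked if its four paths are marked. The point $x=F_\alpha y$ is the same for all marked $\alpha$, since marked paths with the same index $i$ have equal endpoint values.

Fix an exposed $\alpha$ and condition on its being marked, an event of probability $1/16$. Regard $P=(D_\alpha^{j_\alpha}f_\alpha)\circ F_\alpha$ as a polynomial in the other coordinates, whose coefficients are polynomials in the latent noise of the four paths of $\alpha$. That noise equals the templates. By Lemma A.1, with probability at least $c$, substituting the templates leaves a coefficient of size at least $r^{-C}[P]$.

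Given the templates, the other coordinates also satisfy the hypothesis of Lemma A.1. A second application shows that, with unconditional probability at least $c$, the element $\alpha$ is marked and

$$|(D_\alpha^{j_\alpha}f_\alpha)(x)|\ge r^{C_1-C}/\Lambda. \tag{13}$$

By averaging, some outcome has these two properties for a set $\mathcal B$ containing at least a fraction $c$ of the exposed elements. For this outcome, define

$$K_{\alpha\gamma}=(D_\gamma^{j_\gamma}f_\alpha)(x),\qquad \alpha,\gamma\in\mathcal B.$$

Since $x=F_\alpha y$ and $y\in[-1,1]^{3r}$, (11) bounds every off-diagonal entry by $r^C/\Lambda$. The constants $C$ here and in (13) do not depend on $C_1$, and $|\mathcal B|\le r^3$. For large enough $C_1$, the matrix $K$ is strictly diagonally dominant and hence nonsingular.

Its rows lie in the image of the linear map $f\mapsto((D_\gamma^{j_\gamma}f)(x))_{\gamma\in\mathcal B}$ on $\mathcal F$. This map annihilates all polynomials of degree at most two, so its rank is at most $s$. Hence $|\mathcal B|\le s$. ∎

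### A.3 Proofs of Theorems 4.3 and 4.4

We first compare the raw samples. Conditionally on the squared Gaussian terms of $\xi_U$ and $\xi_V$, the vectors $R^+$ and $R^-$ are Gaussian with unit variances and correlation $\beta$. Their conditional means differ by a vector of mean square at most $C\beta^2$. Convexity of relative entropy and Pinsker's inequality give

$$\mathrm{TV}\big((P_\alpha^+)^{\otimes N},(P_\alpha^-)^{\otimes N}\big)\le C\beta\sqrt N. \tag{14}$$

Now fix a cache and a hidden $\alpha$. Choose a basis $f_1,\dots,f_d$ of $\mathcal F$ modulo constants whose covariance under $P_\alpha^+$ is the identity. This is possible because $X$ has a density. We have $d\le Cr^2$ in Theorem 4.3 and $d\le C(r^2+s)\le Cr^3$ in Theorem 4.4. In both cases, the hypothesis on $\beta$ makes $d\beta$ smaller than any prescribed constant, provided $c$ is small enough.

Apply Lemma A.2 to $\phi=(f_j(F_\alpha y^+))_j$ and $\psi=(f_j(F_\alpha y^-))_j$, built from the same Gaussians. Since $\|R^--R^+\|_{L^{4n}}\le C\beta$, Taylor expansion in $(R_U,R_V)$ and (8) give

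$$\|\psi-\phi\|_{L^2}\le C\beta\sqrt d.$$

Applying (4) to all unit linear combinations of the $f_j$ gives $|\mathbb E\psi-\mathbb E\phi|\le r^{C_0}\beta/\Lambda$. The two laws of the cache are therefore within total variation distance

$$C\big(d^2/N+d\beta+r^C\beta\sqrt N/\Lambda\big). \tag{15}$$

Suppose that (5) fails, with a sufficiently large constant in its exponent. If $N\ge C_2d^2$ for a large constant $C_2$, then (15) is at most $1/10$. If $N<C_2d^2$, then (14) is at most $1/10$ because $d\beta$ is small. In either case, an estimator guesses a uniformly random sign with probability at most $0.55$. This proves Theorem 4.3.

For Theorem 4.4, draw $\alpha$ uniformly as well. By Lemma 4.2 and the choice of $k$, every realization of the cache hides at least nine tenths of $\mathcal A$. The average success probability is at most $0.1+0.55<2/3$, even if $\alpha$ is revealed. ∎

### A.4 Proof of Theorem 5.1

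We use the following case of Theorem 5 of Anari et al. (2018). Let $r\le(k/2)^3$ and $0<\delta<1$. Suppose that the vectors $a_i,b_i,c_i\in\mathbb R^k$, for $i\le r$, have independent Gaussian coordinates with unit variances and arbitrary means. Then the matrix with columns $a_i\otimes b_i\otimes c_i$ satisfies

$$\Pr\big(\sigma_{\min}<(\delta/k)^3\big)\le k^6\delta^{k/2}. \tag{16}$$

Constants in this proof are absolute. Put $B=w^{r/k}\ge w$ and $W=M^{-1}$. The nonzero entries of $W$ have absolute values in $[w^{-2},w^2]$, so $\|W\|\le w^3$.

**Step 1: the true model fits.** Independence and centering give

$$\mathbb E[WX'\otimes WX'']=I,\qquad \mathbb E[WX'\otimes WX'\otimes WX'']=T_0:=\sum_i\kappa_ie_i^{\otimes3}.$$

Every coordinate of $WX'$ and $WX''$ has $L^6$ norm at most $w^C$. By Chebyshev's inequality, if $N\ge w^C/\varepsilon^2$, both empirical arrays have Euclidean error below $\varepsilon$ with probability at least $0.9$. Since $u^\top X'=(M^\top u)^\top WX'$, and likewise for $X''$, the true model then fits.

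**Step 2: cancelling the amplified directions.** All singular values of $M$ are at least $w^{-3}$, and their product is at most $w^r$. The $k$-th largest is therefore at most $B^4$. In singular bases, write $M^\top=\mathrm{diag}(S_1,S_2)$, where $S_1$ contains the $k$ largest values.

Split the matrix $(g_1,\dots,g_k)$ accordingly into a square upper block $G_1$ and a lower block $G_2$, and put $H=G_2G_1^{-1}$. The norm of each row of $G_1^{-1}$ is distributed as $1/|Z|$ for a standard Gaussian $Z$. Thus $\|H\|\le r^C$ with probability at least $0.99$. Condition on such $g_1,\dots,g_k$.

The space $\mathcal G$ contains $(a,Ha)$ for every $a\in\mathbb R^k$. For each remaining Gaussian vector $g=(g',g'')$, add this vector to $g$ with $a=(S_1^{-1}-I)g'$, and apply $M^\top$. It follows that $\mathcal S:=M^\top\mathcal G$ contains

$$Jg=\big(g',\ S_2(g''+H(S_1^{-1}-I)g')\big).$$

The block triangular matrix $J$ satisfies $\|J\|,\|J^{-1}\|\le B^C$. After rescaling, we obtain $6k$ independent $\mathcal N(0,\Gamma)$ vectors in $\mathcal S$, with $I\preceq\Gamma\preceq B^CI$. With probability at least $0.99$, all have norm at most $B^C$.

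**Step 3: the subspace detects every relevant discrepancy.** For an ordering $\pi$ of the latent variables, let $M_\pi$ be the Cholesky factor of $MM^\top$ in that order. Then $Q_\pi=WM_\pi$ is orthogonal. Write $q_1,\dots,q_r$ for its columns, and put

$$\mathcal D_\pi=\Big\{T_0-\sum_i\lambda_iq_i^{\otimes3}:\lambda\in\mathbb R^r\Big\}.$$

Let $\|\Delta\|_{\mathcal S}$ be the maximum of $|\Delta(x,y,z)|$ over unit vectors in $\mathcal S$. We claim that, with probability at least $0.9$,

$$|\Delta|\le B^C\|\Delta\|_{\mathcal S}\qquad\text{for all }\pi\text{ and all }\Delta\in\mathcal D_\pi. \tag{17}$$

Fix $\pi$. Name the first $3k$ vectors from Step 2 as $x_a,y_a,z_a$ for $a\le k$, and put $\Phi(\Delta)=(\Delta(x_a,y_b,z_c))_{a,b,c}$. Write each vector as a standard Gaussian plus an independent $\mathcal N(0,\Gamma-I)$ vector, and condition on the latter. Since the $q_i$ are orthonormal, (16) applies to the columns $\Phi(q_i^{\otimes3})$. Except with probability $k^6\delta^{k/2}$, we get

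$$|\Phi(\Delta)|\ge(\delta/k)^3|\Delta|\qquad\text{on }\mathrm{span}\{q_i^{\otimes3}\}. \tag{18}$$

Let $\Delta^*$ minimize $|\Phi|$ on $\mathcal D_\pi$. It is independent of the other $3k$ vectors, which we group into $k$ triples $(x,y,z)$. Start from an entry of $\Delta^*$ of largest magnitude and replace its three coordinate vectors successively by $x$, $y$ and $z$. Each replacement gives a conditionally Gaussian variable whose standard deviation is at least the previous magnitude. Hence

$$|\Delta^*(x,y,z)|\ge\delta^3r^{-3/2}|\Delta^*| \tag{19}$$

except with probability $3\delta$. Some triple satisfies (19), except with probability $(3\delta)^k$.

Take $\delta=B^{-C_3}$ with $C_3$ large. Since $B^k=w^r$ and $r!\le w^r$, a union bound gives (18) and (19) for all orderings with probability at least $0.99$.

For $\Delta\in\mathcal D_\pi$, the least-squares property of $\Delta^*$ gives $|\Phi(\Delta-\Delta^*)|\le|\Phi(\Delta)|$. By (18), $|\Delta-\Delta^*|\le B^C\|\Delta\|_{\mathcal S}$. By (19),

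$$|\Delta^*|\le B^C\|\Delta^*\|_{\mathcal S}\le B^C\big(\|\Delta\|_{\mathcal S}+|\Delta-\Delta^*|\big).$$

Together these prove (17).

**Step 4: comparing a fitting candidate with the truth.** Suppose that the true model fits and that (17) holds. Take a fitting candidate with causal order $\pi$, and put $\tilde Q=W\tilde M$. Applying (6) to both models with $u=v$ shows that the squared singular values of $\tilde Q$ lie in $[1-3\varepsilon,1+3\varepsilon]$.

The matrix $Q_\pi^\top\tilde Q=M_\pi^{-1}\tilde M$ is triangular in the order $\pi$, with positive diagonal. Its diagonal entries are eigenvalues, so they are at least $1-3\varepsilon$. Therefore

$$|\tilde Q-Q_\pi|^2\le r(1+3\varepsilon)-2r(1-3\varepsilon)+r=9r\varepsilon.$$

Put $\Delta=T_0-\sum_i\tilde\kappa_iq_i^{\otimes3}$. Applying (7) to both models and using $|\tilde\kappa_i|\le w^6$ gives $\|\Delta\|_{\mathcal S}\le w^C\sqrt\varepsilon$. By (17), $|\Delta|\le B^C\sqrt\varepsilon$.

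The off-diagonal entries of $\Delta(q_i,\cdot,\cdot)$ are those of $-\tilde\kappa_iq_iq_i^\top$. We have $|\tilde\kappa_i|\ge1/w$, and some coordinate of $q_i$ has magnitude at least $r^{-1/2}$. All its other coordinates thus have magnitude at most $B^C\sqrt\varepsilon$.

**Step 5: recovering the graph.** As $Q_\pi$ is orthogonal, it follows that $\tilde Q$ is within $B^C\sqrt\varepsilon$ of a signed permutation matrix $P$. With $\tilde W=\tilde M^{-1}$, we have $W=\tilde Q\tilde W$. For $\varepsilon=B^{-C'}$ and $C'$ large, this gives $|W-P\tilde W|<w^{-2}$.

Hence $W$ and $P\tilde W$ have the same support. The diagonal of $\tilde W$ is nonzero, so the permutation underlying $P$ selects only nonzero entries of $W$. Since $W$ is triangular in a causal order, this permutation is the identity. The two DAGs agree, and the total failure probability is at most $0.2$. ∎

### A.5 Proof of Proposition 5.2

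Use the notation of Section A.4. By Step 1, a pilot sample of size $w^C$ gives a symmetrized cross-moment matrix $\hat\Sigma_0$ between $\frac12MM^\top$ and $2MM^\top$, with probability at least $0.9$. Draw $g\sim\mathcal N(0,\hat\Sigma_0^{-1})$. On fresh data, cache the $r^2$ products $(g^\top X')X'_iX''_j$. Return a candidate that satisfies (6), and satisfies (7) for $u=g$ and all $v,z\in\mathbb R^r$.

The Gaussian vector $x=M^\top g$ has covariance between $I/2$ and $2I$. With probability at least $0.9$, we have $|x|\le w^C$ and the numbers $\kappa_jx_j$ are pairwise separated by at least $w^{-C}$. The true model fits with probability at least $0.9$, as before.

For any fitting candidate, the comparison in Step 4 gives $\|\Delta(x,\cdot,\cdot)\|\le w^C\sqrt\varepsilon$. Applying this matrix to $q_i$ yields

$$\big|\mathrm{diag}(\kappa_jx_j)\,q_i-\tilde\kappa_i(q_i^\top x)\,q_i\big|\le w^C\sqrt\varepsilon.$$

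By the separation, all but one coordinate of $q_i$ have magnitude at most $w^C\sqrt\varepsilon$. Step 5 now applies with $\varepsilon=w^{-C'}$. ∎

### A.6 Proof of Theorem 6.1

For the upper bound, take $k=\lfloor s^{1/3}/7\rfloor$ in Theorem 5.1. The assumed range of $s$ ensures that $2r^{1/3}\le k\le r$.

For the lower bound, take $h=w$ and $\beta=1/w$. For large $r$, the hard models belong to $\mathcal M(r,w)$, and $\beta\le r^{-4}\le c/(r^2+s)$. Let $\ell$ be as in Theorem 4.4. If $\ell\ge1$, that theorem gives $N\ge w^{2\ell-C}$. In all cases, (14) applied to a single pair of hard models gives $N\ge cw^2\ge w$. Thus

$$\log_wN\ge\max\{1,\,2\ell-C\}\ge c(\ell+1)\ge c\,r/s^{1/3}.\qquad∎$$

## B Related Work

### B.1 Causal Discovery from Cumulant Summaries

The Triad and GIN conditions use independence tests on transformed data (Cai et al., 2019; Xie et al., 2020), so they fall outside our lower bounds. TCD (Anonymous, 2027) uses pairwise cumulants, as does the federated method of Chen et al. (2026). Theorem 4.3 applies to every decision rule based on one such summary of the sample. It does not cover extra summaries obtained by resampling.

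The closest earlier work on compression is by Sheehan and Davies (2021). They show that quadratically many random measurements of a fourth-order cumulant tensor suffice for independent component analysis. Their isometry guarantee assumes prewhitened data, and they note that prewhitening may be unavailable in a stream. Theorem 6.1 and Proposition 5.2 quantify the value of that preliminary step for skewed acyclic models. Schneider et al. (2026) recover observed DAGs from the whitened third-moment tensor.

### B.2 Statistical Lower Bounds

Oh et al. (2025; 2026) prove lower bounds for linear non-Gaussian models when the estimator sees the raw data. For DAGs of in-degree $d$, these have order $d\log(p/d)$. Our bounds concern the additional cost of a fixed summary.

Exponential costs of non-adaptivity are known in locally private learning (Daniely and Feldman, 2019), and memory lower bounds are known for non-Gaussian component analysis (Dudeja and Hsu, 2022). Those settings limit precision or the number of stored bits. Here the estimator sees exact moments of a common sample and may exploit their correlated errors. Exponential ill-conditioning also occurs without deliberate construction, in random triangular matrices (Viswanath and Trefethen, 1998).

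### B.3 Techniques

Bounding a dimension by exhibiting a nearly diagonal matrix is classical; see Alon (2009). Lemma A.2 uses the localized Gaussian integration by parts of Nourdin and Poly (2013) and Bally and Caramellino (2014). We prove it here because we need polynomial dependence on the dimension. Inequality (16) is due to Anari et al. (2018), and the final permutation argument in Section A.4 is that of Shimizu et al. (2006).
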